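# Convergence of Floquet Exponents for Invertible Double-Impulsive Systems with Incommensurate Periods: The Polynomial and Diophantine Analytic Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two periodic controls, such as a biopesticide and a chemical pesticide, have a common period only when the ratio of their periods is rational, and only then does Floquet theory apply. We ask whether Floquet calculations also determine the growth rates at an irrational ratio. We consider linear systems of any dimension with two periodic trains of invertible impulses, whose coefficients depend on the time elapsed since the last impulse of each train. For constant coefficients, or polynomial coefficients of bounded degree, we prove that all Lyapunov exponents are jointly continuous in the periods, coefficients and impulses at every irrational ratio. For analytic coefficients, the same holds along ratios satisfying a uniform Diophantine condition, including the convergents of almost every ratio. In both cases, the Floquet exponents of commensurate approximations converge in mean over the initial phases. The limiting system is uniformly exponentially stable exactly when the largest of them has a negative limit. No positivity, triangularity or commutativity is assumed. Under the corresponding hypotheses, the proof extends the continuity theorem for analytic quasiperiodic cocycles to invertible cocycles with a jump.

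## 1. Introduction

Integrated pest management combines biological and chemical controls, each applied at its own interval. The resulting models are impulsive differential equations. They are usually studied by linearizing at a reference solution and computing the Floquet multipliers over one period [1,2]. With two intervals $\tau_1$ and $\tau_2$, such a period exists only if $\tau_1/\tau_2$ is rational.

Tang, Tang and Cheke compared schedules in which spraying and the release of natural enemies have different periods, obtaining thresholds over a common period [3]. Liu and Chen treated rationally independent periods for the scalar impulsive logistic equation [4]. Al Basir, Chowdhury and Torres introduced a double-impulsive crop–pest model in which both pesticide concentrations are state variables [5]. They applied Floquet theory for equal periods, and handled unequal periods by switching off one control at a time. In control theory, Fiacchini and Morărescu gave necessary and sufficient conditions for the exponential stability of linear systems with two unsynchronized impulse trains [6].

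The model in [5] raises a question about the method itself. Suppose that an irrational ratio is replaced by better and better rational approximations. Do the Floquet exponents converge to the true growth rates? Upper semicontinuity shows that they cannot overestimate the largest rate in the limit. The difficulty is that they might underestimate it, so that an unstable schedule would pass every such test with a fixed margin.

We prove that this does not happen, for invertible impulses, in two settings. The first allows every irrational ratio and constant or polynomial coefficients. The second allows analytic coefficients, such as the decaying concentrations of [5], under a uniform Diophantine condition on the ratios. The precise statement is Theorem 2.

The closest earlier results concern quasiperiodic cocycles. Bourgain and Jitomirskaya proved joint continuity of the Lyapunov exponent at irrational frequencies for analytic Schrödinger cocycles [7]. Avila, Jitomirskaya and Sadel proved it for all analytic one-frequency cocycles [8]. Wang and You showed that it can fail for $C^\infty$ cocycles [9]. The cocycle of a double-impulsive system is in general discontinuous, because it jumps where the two impulses exchange order. Results for discontinuous cocycles are available under additional structure. Damanik and Lenz proved uniform convergence for locally constant $SL(2,\mathbb R)$ cocycles under Boshernitzan's condition [10]. Jitomirskaya and Kachkovskiy proved continuity in the energy for Lipschitz monotone potentials [11]. We know of no earlier joint continuity theorem for general piecewise polynomial or piecewise analytic matrix cocycles with a jump.

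We borrow the avalanche principle from [12], induction on scales from [7], and the selection of good complex phases from [8]. As in [10], we work at scales where no pattern of impulses is rare. The proof in [8] returns from complex to real phases by convexity in the imaginary direction. That convexity comes from translation invariance, which the jump destroys. We replace it by a harmonic measure estimate (Lemma 2) and a linear dependence argument for nearly commensurate scales (Lemma 6).

Section 2 derives the linear model and its cocycle. Section 3 gives upper bounds (Section 3.1), lower bounds (Sections 3.2 and 3.3), and the main theorems (Section 3.4). Section 4 contains examples, and Section 5 discusses the scope of the results.

## 2. Derivation of the Impulsive Control Model

Let two controls have periods $\tau_1\le\tau_2$, and put $\alpha=\tau_1/\tau_2$. Given initial phases $\theta\in[0,1)^2$, the phases at time $t$ are $\theta_i(t)=\{\theta_i+t/\tau_i\}$, where braces denote the fractional part. On the pest-free solution of [5], the two concentrations are
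$$
v^*=\frac{v_ie^{-\gamma\tau_1\theta_1(t)}}{1-e^{-\gamma\tau_1}},\qquad
s^*=\frac{s_ie^{-\mu\tau_2\theta_2(t)}}{1-e^{-\mu\tau_2}},
$$
where $v_i,s_i$ are the doses and $\gamma,\mu$ the decay rates. The Jacobian is therefore an analytic, nonperiodic function of the phases. Allowing each control to act instantaneously on the perturbation as well, we obtain
$$
\begin{cases}
\xi'=A(\theta_1(t),\theta_2(t))\,\xi, & \text{between impulses},\\
\xi(t^+)=B_i\,\xi(t^-), & \text{when }\theta_i(t)=0,\quad i=1,2.
\end{cases}\tag{1}
$$
Here $\xi\in\mathbb C^d$, the matrix $A$ is analytic on $[0,1]^2$, and $B_1,B_2$ are **invertible**. When two impulses coincide, $B_2$ acts first.

Let $\Phi(t,\theta)$ be the fundamental matrix. The Lyapunov exponents $\Lambda_1\ge\dots\ge\Lambda_d$ are defined by
$$
\Lambda_1+\dots+\Lambda_k=\lim_{t\to\infty}\frac1t\int_{[0,1)^2}\log\|\wedge^k\Phi(t,\theta)\|\,d\theta .
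$$

Throughout, a *denominator* of $\alpha$ is a denominator of one of its continued fraction convergents. For rational $\alpha$ we use the shorter expansion.

**Definition.** Systems $\mathcal S_\nu$ of the form (1) *converge admissibly* to a system $\mathcal S$ of the same form if the periods and impulse matrices converge, the limiting ratio $\alpha$ is irrational, and one of the following holds for some $\kappa\ge1$:

- **(P)** The $A_\nu$ are polynomials of degree at most $\kappa-1$ and converge to $A$.
- **(D)** The $A_\nu$ are holomorphic and converge uniformly to $A$ on a fixed complex neighborhood of $[0,1]^2$, and $Q\le\kappa q^\kappa$ for all consecutive denominators $q<Q$ of every $\alpha_\nu$.

Case (P) imposes no arithmetic restriction. If $\alpha$ is not a Liouville number, the arithmetic condition in (D) holds both for $\alpha_\nu=\alpha$ and for the convergents of $\alpha$.

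We now assume $\alpha<1$ and sample (1) just after each impulse of the first control. Let $x$ be the second phase at such a time. Let $\Psi_y$ be the propagator of $d\xi/du=\tau_1A(u,y+\alpha u)\xi$. The transition matrix to the next sampling time is
$$
\begin{aligned}
M_0(x)&=B_1\Psi_x(1,0), && x\in I_0=[0,1-\alpha),\\
M_1(x)&=B_1\Psi_{x-1}\!\left(1,\tfrac{1-x}{\alpha}\right)B_2\,\Psi_x\!\left(\tfrac{1-x}{\alpha},0\right), && x\in I_1=[1-\alpha,1).
\end{aligned}
$$
Integration along straight segments extends these formulas to complex $x$. By Gronwall's inequality, the terms of an admissible sequence eventually satisfy the following conditions with common constants $K\ge1$ and $0<r_0\le1$:

- **(H1)** $M_i$ is holomorphic and invertible on the complex $2r_0$-neighborhood of $I_i$, and $\log\|M_i^{\pm1}\|\le K$ there.
- **(H2)** Either the $M_i^{\pm1}$ are entire with $\log\|M_i(w)^{\pm1}\|\le K(1+|w|)^\kappa$, or $Q\le\kappa q^\kappa$ for all consecutive denominators $q<Q$ of $\alpha$.

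We call any triple $(\alpha,M_0,M_1)$ satisfying (H1) a *cocycle with one jump*, since its two break points lie on a single orbit of the rotation by $\alpha$. Such cocycles *converge admissibly* if they satisfy (H1) and (H2) with common constants, $\alpha_\nu\to\alpha\notin\mathbb Q$, and $M_{i,\nu}\to M_i$ uniformly on a complex neighborhood of $\overline{I_i}$. Taking exterior powers preserves admissible convergence.

For $x\in[0,1)$ and a small complex shift $z$, put
$$
x_j=\{x+j\alpha\},\qquad G(x,z)=M_{\lfloor x+\alpha\rfloor}(x+z),\qquad G_m(x,z)=G(x_{m-1},z)\cdots G(x_0,z).
$$
Since $\lfloor x_j+\alpha\rfloor=x_j+\alpha-x_{j+1}$, for real $h$ we have
$$
G_m(x+h,z)=G_m(x,z+h)\quad\text{if }x_j+h\in[0,1)\text{ for }0\le j\le m.\tag{2}
$$
Write $D_r=\{|z|\le r\}$, and define
$$
L_m(z)=\frac1m\int_0^1\log\|G_m(x,z)\|\,dx,\qquad L(z)=\lim_m L_m(z)=\inf_m L_m(z),\qquad \Omega(r)=\max_{D_r}L .
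$$
Each $L_m$ is continuous and subharmonic, with $|L_m|\le K$. Thus $L$ is upper semicontinuous, the maximum exists, and $\Omega(r)\downarrow L(0)$ as $r\downarrow0$.

Define $\lambda_1+\dots+\lambda_k$ as the value of $L(0)$ for the $k$th exterior power of the cocycle. The matrix $\Phi(t,\theta)$ equals $G_m(x,0)$ up to two factors that are bounded together with their inverses. Here $m=t/\tau_1+O(1)$, and $x$ is uniformly distributed when $\theta$ is. Hence
$$
\Lambda_k=\lambda_k/\tau_1.\tag{3}
$$

## 3. Dynamics of the Impulsive Model

The main task is to show that $\Omega(r)$ loses little as $r\downarrow0$, uniformly along an admissible sequence. We begin with upper bounds.

### 3.1. Boundedness of the Growth Rates

The first lemma is the usual uniform upper bound over a rotation [13,14], with the data allowed to vary.

**Lemma 1.** *Let cocycles $G^{(\nu)}$ converge admissibly to a cocycle with exponents $\lambda_k$, and let $\varepsilon>0$. There are $C_0$ and $r_1\in(0,r_0]$ such that, for the limit and for all large $\nu$,*
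$$
\log\|\wedge^kG^{(\nu)}_m(x,z)\|\le m(\lambda_1+\dots+\lambda_k+\varepsilon)+C_0
$$
*for all $k$, $m$, $x$ and $z\in D_{r_1}$. Also, $L_m^{(\nu)}(0)\to L_m(0)$ for each $m$.*

*Proof.* It suffices to treat $k=1$. Choose $\ell$ with $L_\ell(0)<\lambda_1+\varepsilon/4$, and put $f=\ell^{-1}\log\|G_\ell(\cdot,0)\|$. Cut a product into blocks of length $\ell$ in each of the $\ell$ possible ways, and average. This gives
$$
\log\|G_m(x,0)\|\le\sum_{j<m}f(x_j)+3K\ell .
$$
Since $f$ is Riemann integrable and $\alpha$ is irrational, its Birkhoff averages converge uniformly. Hence, for some $m_0$, we have $\log\|G_{m_0}(x,0)\|\le m_0(\lambda_1+\varepsilon/2)$ for all $x$.

The points $\{-j\alpha\}$, $0\le j\le m_0$, are distinct. They divide $[0,1)$ into intervals on which all the integers $\lfloor x+j\alpha\rfloor$, $0\le j\le m_0$, are constant. For large $\nu$, the corresponding intervals for $\alpha_\nu$ are close to these and carry the same integers. By continuity on each interval,
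$$
\log\|G^{(\nu)}_{m_0}(x,z)\|\le m_0(\lambda_1+\varepsilon)
$$
for all $x$, small $z$ and large $\nu$. Submultiplicativity gives the bound for every $m$. The last assertion follows by dominated convergence. ∎

**Lemma 2.** *Assume (H1). Put $m_*=m$ if $\alpha$ is irrational, and $m_*=\min(m,q)$ if $\alpha=p/q$. For $0<r\le r_0^2$,*
$$
\Omega(r)\le L_m(0)+8K\sqrt{m_*r}.
$$

*Proof.* We may assume $m_*r\le1$. For real $|h|\le r_0$, the condition in (2) fails on a set of $x$ of measure at most $2m_*|h|$. Translating the remaining set gives
$$
L_m(h)\le L_m(0)+4Km_*|h| .
$$
Put $R=\sqrt{r/m_*}\in[r,r_0]$. In the upper or lower half of $D_R$, the harmonic measure of the semicircle at $z$ is at most $2|z|/R$. Subharmonicity now gives, for $z\in D_r$,
$$
L(z)\le L_m(z)\le L_m(0)+4Km_*R+4Kr/R .
$$
This is the stated bound. ∎

### 3.2. Existence of Complex Phases without Cancellation

We need two classical tools, which we prove in the forms used below. The first is a version of Cartan's estimate [15].

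**Lemma 3.** *Let $F$ be holomorphic near $D_\rho$, with values in a finite-dimensional normed space. Suppose that $\log\|F\|\le U$ on $D_\rho$ and $\max_{D_r}\log\|F\|\ge u$, where $0<s\le r\le\rho/100$. Then*
$$
\log\|F\|\ge u-c_0(U-u)\frac{\log(2r/s)}{\log(\rho/r)}
$$
*on $D_r$, outside finitely many discs whose diameters sum to at most $s$. The constant $c_0\ge1$ is absolute.*

*Proof.* Composing with a linear functional of norm one, we may assume that $F$ is scalar and $|F(z_0)|\ge e^u$ for some $z_0\in D_r$. Put $R=\rho/2$ and $R'=\sqrt{rR}$. By Jensen's formula, the number $n$ of zeros within distance $R'$ of $z_0$ is at most $(U-u)/\log(R/R')$.

Write $F=Bg$, where $B$ is the Blaschke product of these zeros for the disc $|z-z_0|<R$. Then $|g|\le e^U$ and $|g(z_0)|\ge e^u$. Harnack's inequality for $U-\log|g|$ gives
$$
\log|g(z)/g(z_0)|\ge-C(U-u)\sqrt{r/\rho}\qquad(z\in D_r).
$$

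A zero $w$ with $|w-z_0|\ge4r$ satisfies $|z-w|\ge|z_0-w|/2$. For the other $n'$ zeros, Cartan's polynomial lemma gives $\prod|z-w|\ge(s/4e)^{n'}$ outside discs of total diameter at most $s$. Each Blaschke denominator at $z$ has modulus at most twice its value at $z_0$. Therefore $|B(z)/B(z_0)|\ge(s/100r)^n$ outside these discs. Combining the two estimates proves the lemma. ∎

The second tool is a weak form of the avalanche principle [12,16].

**Lemma 4.** *Let $g_1,\dots,g_k$ be invertible matrices and let $0<\omega\le1$. Suppose that*
$$
c_l:=\frac{\|g_{l+1}g_l\|}{\|g_{l+1}\|\,\|g_l\|}\ge\omega,\qquad \frac{\|\wedge^2g_l\|}{\|g_l\|^2}\le\frac{\omega^2}{16}
$$
*for all applicable $l$. Then*
$$
\Big|\log\|g_k\cdots g_1\|-\sum_{l\le k}\log\|g_l\|-\sum_{l<k}\log c_l\Big|\le k .
$$

*Proof.* Normalize $\|g_l\|=1$. The singular value decomposition gives $g_l=u_lv_l^*+e_l$, with unit vectors $u_l,v_l$ and $\|e_l\|\le\omega^2/16$. Thus $|v_{l+1}^*u_l|$ differs from $c_l$ by at most $\omega^2/8$.

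Expand the product. Each occurrence of a remainder $e_l$ removes at most two factors $v_{l+1}^*u_l$. A term with $j$ remainders therefore has norm at most $12^{-j}\prod|v_{l+1}^*u_l|$. Summing gives the upper bound $(13/12)^k(9/8)^k\prod c_l$.

For the lower bound, put $\xi_1=v_1$, $\xi_{l+1}=g_l\xi_l$ and $t_l=|v_l^*\xi_l|$. If $\|\xi_l\|\le2t_l/\omega$, then $\|e_l\xi_l\|\le\omega t_l/8$. Hence
$$
t_{l+1}\ge\tfrac34c_lt_l,\qquad \|\xi_{l+1}\|\le\tfrac98t_l\le2t_{l+1}/\omega .
$$
By induction, $\|\xi_{k+1}\|\ge t_k\ge(3/4)^{k-1}\prod c_l$. ∎

We next recall some facts about continued fractions [17]. Let $p/q$ and $P/Q$ be consecutive convergents of $\alpha$ with $q<Q$. Put $\eta=q\alpha-p$ and $\eta'=Q\alpha-P$. Then
$$
\frac1{2Q}\le|\eta|\le\frac1Q,\qquad |\eta'|<|\eta|,\qquad \eta\eta'\le0,\qquad \operatorname{dist}(j\alpha,\mathbb Z)\ge|\eta|\quad(0<|j|<Q).\tag{4}
$$
Every orbit visits $[0,|\eta|)$, and successive visits are $Q$ or $Q+q$ steps apart. Indeed, (4) excludes gaps shorter than $Q$, and for $h$ in this interval one of $h+\eta'$ and $h+\eta'+\eta$ lies in it.

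Put $\Gamma_j(z)=G(\{j\alpha\},z)$. With $n=Q-1$, define the *central product*
$$
W_Q=\Gamma_{n-1}\cdots\Gamma_0\,\Gamma_{-1}\cdots\Gamma_{-n}.
$$
It has two properties.

- **(W1)** If an orbit passes through $h\in[0,|\eta|)$, then the $n$ factors before the visit and the $n$ factors after it are the factors of $W_Q(z+h)$.
- **(W2)** Every $G_n(x,z)$ is a block of consecutive factors of $W_Q(z+h)$ for some $h\in[0,2/Q)$.

Property (W1) follows from (2) and (4). For (W2), let $h=x_j$ be the least of $x_0,\dots,x_n$. By (2), $G_n(x,z)=G_n(\{-j\alpha\},z+h)$. Since $|\alpha-P/Q|<Q^{-2}$, the points $x_0,\dots,x_n$ arise from $Q$ equally spaced points by displacements of one sign and of size less than $1/Q$. Thus $h<2/Q$.

These two properties are where we use that there is only one jump.

**Standing assumptions.** From here through Proposition 3, we assume $d\ge2$, (H1), (H2), and, for some $\varepsilon>0$,
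$$
\log\|G_m(x,z)\|\le\varepsilon m+C_0,\qquad \log\|\wedge^2G_m(x,z)\|\le-200\varepsilon m+C_0\tag{5}
$$
for all $m$, $x$ and $z\in D_{r_1}$. The ratio $\alpha$ may be rational. Put
$$
\delta=\frac{\varepsilon}{3c_0(2K+11\varepsilon)},\qquad \sigma_N=(\log N)^{-1/3}.
$$
The constants $C$ and $N_*$ may be increased from line to line. They depend only on $d,K,r_0,\kappa,\varepsilon,C_0,r_1$, and not otherwise on the cocycle or on $\alpha$.

**Lemma 5.** *Let $N\ge N_*$ be a denominator, and suppose that $L_{3N}(z_0)\ge-\varepsilon$ for some $z_0\in D_{1/N}$. There is a set $E\subset\mathbb R$ of measure at most $N^{-1-2\delta}$ with the following property. If $z\in D_{4/N}$ and $\operatorname{Im}z\notin E$, then for all $x$ and $m,m'\ge1$,*
$$
\log\|G_{m+m'}(x,z)\|\ge\log\|G_m(x,z)\|+\log\|G_{m'}(x_m,z)\|-C\Big(N+\frac{m+m'}N\Big),\tag{6}
$$
$$
L_m(z)\le L(z)+C\Big(\frac Nm+\frac1N\Big).\tag{7}
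$$

*Proof.* Put $w=\max_{D_{6/N}}\log\|W_N\|$. By (4), the set of $x$ for which $x_j\in[0,1/(2N))$ for some $N\le j<2N$ consists of $N$ disjoint arcs. Its measure is $1/2$. For such $x$, property (W1) shows that $G_{3N}(x,z_0)$ consists of a value of $W_N$ and $N+2$ further factors. By (5),
$$
-3\varepsilon N\le\tfrac12\big(w+(N+2)\varepsilon+2C_0\big)+\tfrac12\big(3\varepsilon N+C_0\big).
$$
Hence $w\ge-11\varepsilon N$.

Apply Lemma 3 to $W_N$ with $\rho=r_0$, $U=2KN$, $r=6/N$ and $s=N^{-1-2\delta}$. Let $E$ be the set of imaginary parts of points in the exceptional discs. By the choice of $\delta$,
$$
\log\|W_N(z)\|\ge-12\varepsilon N\qquad(z\in D_{6/N},\ \operatorname{Im}z\notin E).
$$

Fix $z$ as in the statement, and let $\ell=\lfloor(N-1)/2\rfloor$. By (W2), $G_{2\ell}(x,z)$ is obtained from some $W_N(z+h)$ by deleting at most $N$ outer factors. Using (5), we obtain for every $x$
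$$
\log\|G_{2\ell}(x,z)\|\ge-14\varepsilon N,\qquad -15\varepsilon N\le\log\|G_\ell(x,z)\|\le\varepsilon N .
$$
It follows that $\|\wedge^2G_\ell\|/\|G_\ell\|^2\le e^{-69\varepsilon N}$. Thus Lemma 4 applies to consecutive blocks of length $\ell$, with $\omega=e^{-16\varepsilon N}$. Writing $\varphi(x)=\log\|G_{2\ell}(x,z)\|-\log\|G_\ell(x_\ell,z)\|$, we get
$$
\Big|\log\|G_{k\ell}(x,z)\|-\sum_{0\le j<k}\varphi(x_{j\ell})\Big|\le k+CN .\tag{8}
$$

Deleting fewer than $\ell$ factors from one end of a product changes the logarithm of its norm by at most $KN$. To obtain (6), trim the two outer ends so that both lengths are multiples of $\ell$, and use (8) three times. Integrating (8) gives $|L_m(z)-\ell^{-1}\int\varphi|\le C(N/m+1/N)$ for all $m$, and (7) follows. ∎

**Proposition 1.** *Under the hypotheses of Lemma 5, with $m=\lceil N/\sigma_N\rceil$,*
$$
\Omega(N^{-1-\delta})\ge L_m(0)-C\sigma_N
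\qquad\text{and}\qquad
\Omega(N^{-1-\delta})\ge\Omega\Big(\frac1{N\log N}\Big)-C\sigma_N .
$$

*Proof.* Let $r=N^{-1-\delta}$. The points of $D_r$ with imaginary part in $E$ occupy a fraction at most $N^{-\delta}$ of its area. At all other points, (7) gives $L_m\le\Omega(r)+C\sigma_N$. Since $L_m(0)$ is at most the area mean of $L_m$ over $D_r$, the first inequality follows. The second follows from the first and Lemma 2. ∎

### 3.3. Passage through Nearly Commensurate Scales

Proposition 1 controls $\Omega$ from a radius near $1/N$ down to $N^{-1-\delta}$. The next denominator may be far larger than $N^{1+\delta}$. In that case the impulses repeat an almost periodic pattern for a long time, and then two of them exchange order. We must show that this exchange does not cancel the accumulated growth.

In this subsection, $q<Q$ are consecutive denominators satisfying
$$
q\ge N_*,\qquad Q\ge q\log q,\qquad \Omega(1/q)\ge-\varepsilon .\tag{9}
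$$
Put $\sigma=\sigma_q$ and $n=Q-1$. Write $W=W_Q=XY$, where $X=\Gamma_{n-1}\cdots\Gamma_0$ and $Y=\Gamma_{-1}\cdots\Gamma_{-n}$. Finally, set
$$
a=\frac1Q\max_{D_{4/q}}\log\|X\|,\qquad b=\frac1Q\max_{D_{4/q}}\log\|Y\| .
$$

**Lemma 6.** *Under (9),*
$$
\max_{|z|\le(d^2+1)/Q}\log\|W(z)\|\ge Q(a+b-C\sigma).
$$

*Proof.* **Step 1: the large disc.** Since $L_{3q}\ge L$, Lemma 5 applies with $N=q$. Apply Lemma 3 to $X$ and to $Y$, with $\rho=r_0$, $r=4/q$ and $s=1/q$. Some point on the imaginary diameter of $D_{4/q}$ avoids all the exceptional discs and has imaginary part outside $E$. At this point, (6) gives
$$
\log\|W\|\ge Q(a+b-C\sigma).\tag{10}
$$
Now apply Lemma 3 to $W$ with $s=\sigma/(3q)$. The loss is at most $CQ\log\log q/\log q\le C\sigma Q$. Thus, with a larger $C$, every segment in $D_{4/q}$ of length at least $\sigma/(2q)$ contains a point satisfying (10).

**Step 2: translation by $\eta$.** If $j$ and $j+q$ are both nonzero and of modulus at most $n$, then (4) gives $\{(j+q)\alpha\}=\{j\alpha\}+\eta$. By (2),
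$$
\Gamma_{j+q}(z)=\Gamma_j(z+\eta)\qquad\text{for }1\le j\le n-q-1\text{ and for }-n\le j\le-q-2 .
$$
Write $W=\hat XJ_0\hat Y$, where
$$
\hat X=\Gamma_{n-1}\cdots\Gamma_1,\qquad J_0=\Gamma_0\Gamma_{-1},\qquad \hat Y=\Gamma_{-2}\cdots\Gamma_{-n}.
$$
Put $R=\Gamma_q\cdots\Gamma_1$ and $S=\Gamma_{-2}\cdots\Gamma_{-q-1}$. Then
$$
\hat X(z+\eta)=Z_1\hat X(z)R(z)^{-1},\qquad \hat Y(z+\eta)=S(z+\eta)\hat Y(z)Z_2^{-1},
$$
where $Z_1$ and $Z_2$ are products of $q$ factors each.

Define a linear map $\mathcal T(z)$ on $d\times d$ matrices, and matrices $J_j(z)$, by
$$
\mathcal T(z)Z=R(z)^{-1}ZS(z+\eta),\qquad J_{j+1}(z)=\mathcal T(z)J_j(z+\eta).
$$
Induction on $j$ gives, whenever $z$ and $z+j\eta$ lie in $D_{r_0}$,
$$
\Big|\log\|W(z+j\eta)\|-\log\|\hat X(z)J_j(z)\hat Y(z)\|\Big|\le2Kqj .\tag{11}
$$

The matrices $J_j(z)$ lie in a space of dimension $d^2$. We give this space the Hilbert–Schmidt norm, denoted by $|\cdot|$, and give its exterior powers the induced norms. In the range just described, $\|\mathcal T\|\le e^{2Kq}$ and $|J_j|\le Ce^{2Kqj}$.

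**Step 3: an approximate rank.** For $1\le k\le d^2+1$, put $V_k=J_0\wedge\dots\wedge J_{k-1}$. There is $\rho\ge r_0$ such that these functions are holomorphic near $D_\rho$ and
$$
\log|V_k|\le C\sigma Q\ \text{ on }D_\rho,\qquad \log(\rho q/4)\ge C^{-1}\log Q .\tag{12}
$$
Under the first alternative in (H2), take $\rho=(Q/q)^{1/(2\kappa)}$. Then $\log|V_k|\le Cq\rho^\kappa=C\sqrt{qQ}\le C\sigma Q$ and $\rho q\ge Q^{1/(2\kappa)}$. Under the second alternative, take $\rho=r_0$. This is the only use of (H2).

Let $H\ge1$ be a constant to be chosen. Until it is chosen, the constants $C$ do not depend on it. Let $k$ be the largest index with
$$
\max_{D_{4/q}}|V_k|\ge e^{-H^k\sigma Q}.
$$
Since $|V_1|\ge e^{-2K}$ and $V_{d^2+1}=0$, we have $1\le k\le d^2$. Put $\beta=H^k\sigma\ge\sigma$.

Apply Lemma 3 to $V_k$, with the radius $\rho$ from (12), $r=4/q$ and $s=1/Q$. There is $t\in[-1/Q,1/Q]$ such that the chord $\Sigma=D_{4/q}\cap\{\operatorname{Im}z=t\}$ avoids the exceptional discs. By (12) and the maximality of $k$,
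$$
|V_k|\ge e^{-C\beta Q},\qquad |V_{k+1}|\le e^{-H\beta Q}\qquad\text{on }\Sigma .\tag{13}
$$

**Step 4: propagation.** For $z\in\Sigma$, let $\mathcal E(z)$ be the span of $J_0(z),\dots,J_{k-1}(z)$. By Cramer's rule and (13), the orthogonal projection of any matrix $Z$ onto $\mathcal E(z)$ has coefficients of modulus at most $e^{C\beta Q}|Z|$ in this basis. Also,
$$
\operatorname{dist}(J_k(z),\mathcal E(z))=\frac{|V_{k+1}(z)|}{|V_k(z)|}\le e^{-(H-C)\beta Q}.
$$
The map $\mathcal T(z)$ sends the basis of $\mathcal E(z+\eta)$ to $J_1(z),\dots,J_k(z)$. Hence, when $z,z+\eta\in\Sigma$,
$$
\operatorname{dist}(\mathcal T(z)Z,\mathcal E(z))\le e^{2Kq}\operatorname{dist}(Z,\mathcal E(z+\eta))+e^{-(H-C)\beta Q}|Z| .
$$

Put $j_0=\lceil\sigma Q/q\rceil$, so that $qj_0\le2\sigma Q$. Iterating the last inequality, starting from $J_0\in\mathcal E$, gives
$$
\operatorname{dist}(J_j(z),\mathcal E(z))\le Cje^{2Kqj}e^{-(H-C)\beta Q}\qquad(z,\ z+j\eta\in\Sigma).\tag{14}
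$$
For $j\le j_0$, the factor $Cje^{2Kqj}$ can be absorbed by increasing $C$ in the exponent.

The points $\mathrm it+y\eta$, $0\le y\le j_0$, form a segment in $\Sigma$ of length at least $\sigma/(2q)$. By Step 1, one of them satisfies (10). Write it as $z+j\eta$, where $z=\mathrm it+y\eta$ with $0\le y<1$, and $0\le j\le j_0$ is an integer. Decompose $J_j(z)$ into its projection onto $\mathcal E(z)$ and a remainder. Using (14), and (11) in both directions, we obtain
$$
e^{(a+b-C\sigma)Q}\le e^{C\beta Q}\max_{0\le l<k}\|W(z+l\eta)\|+e^{(a+b)Q-(H-C)\beta Q}.
$$

With this value of $C$, choose $H=2C+1$. The last term is then at most half of the left side. Since $\beta\le H^{d^2}\sigma$ and $|z+l\eta|\le(d^2+1)/Q$ for $l<k$, the lemma follows. ∎

**Proposition 2.** *Under (9),*
$$
\Omega\Big(\frac1{Q\log Q}\Big)\ge\Omega(1/q)-C\sigma_q .
$$

*Proof.* Put $a_0=\min(a,b)$, so that $|a_0|\le K$. Fix $z\in D_{1/q}$. Cut the product along any orbit at its successive visits to $[0,|\eta|)$. This gives blocks $g_1,g_2,\dots$ of length $Q$ or $Q+q$.

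By (W1), each block consists of a value of $X$ on $D_{4/q}$ and at most $q+1$ further factors. The same holds with $Y$ in place of $X$. Hence
$$
\log\|g_l\|\le Q(a_0+C\sigma),\tag{15}
$$
and consequently
$$
-\varepsilon\le\Omega(1/q)\le a_0+C\sigma .\tag{16}
$$

Now use Lemma 6, and apply Lemma 3 to $W$ with $\rho=r_0$, $r=(d^2+1)/Q$ and $s=1/(Q\log Q)$. We obtain $t$ with $|t|\le s$ such that
$$
\log\|W(\mathrm it+h)\|\ge Q(2a_0-C\sigma)\qquad\text{for all }h\in[0,|\eta|).
$$

Take $z=\mathrm it$. By (W1), the product $g_{l+1}g_l$ consists of such a value of $W$ and at most $2q+2$ outer factors. These factors are invertible, so (H1) gives
$$
\log\|g_{l+1}g_l\|\ge Q(2a_0-C\sigma).
$$
Together with (15) and (16), this yields
$$
\log\|g_l\|\ge Q(a_0-C\sigma)\ge-2\varepsilon Q,\qquad \frac{\|g_{l+1}g_l\|}{\|g_{l+1}\|\,\|g_l\|}\ge e^{-C\sigma Q}.
$$
By (5), $\|\wedge^2g_l\|/\|g_l\|^2\le e^{-196\varepsilon Q+C_0}$. Lemma 4 therefore applies and gives
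$$
\log\|g_k\cdots g_1\|\ge kQ(a_0-C\sigma)
$$
along every orbit. Thus $L(\mathrm it)\ge a_0-C\sigma$, and (16) completes the proof. ∎

### 3.4. Stability of the Double-Impulsive System

Combining the two propositions, we can bound $L(0)$ from below using only two finite product lengths.

**Proposition 3.** *Under the standing assumptions, let $N\ge N_*$ be a denominator and let $m=\lceil N/\sigma_N\rceil$. If $L_{3N}(0)\ge-\varepsilon$ and $L_m(0)\ge-\varepsilon/4$, then*
$$
L(0)\ge L_m(0)-C\sigma_N .
$$

*Proof.* We construct denominators $N_0=N<N_1<\cdots$ and write $\Omega_k=\Omega(N_k^{-1-\delta})$. Proposition 1 gives $\Omega_0\ge L_m(0)-C\sigma_N$.

Suppose that $N_k$ has been chosen and that $\Omega_k\ge-\varepsilon/2$. Let $q\ge N_k$ be the largest denominator below $N_k^{1+\delta/2}$.

If $q$ is the last denominator, then $\alpha=p/q$. Letting the product length tend to infinity in Lemma 2 gives $L(0)\ge\Omega_k-8KN_k^{-\delta/4}$, and we stop.

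Otherwise, let $N_{k+1}=Q$ be the next denominator. We claim that
$$
\Omega\Big(\frac1{Q\log Q}\Big)\ge\Omega_k-C\sigma_{N_k}\ge-\varepsilon .
$$
If $Q<q\log q$, then $Q\log Q\le N_k^{1+\delta}$, and the claim follows from the monotonicity of $\Omega$. If $Q\ge q\log q$, it follows from Proposition 2, because $\Omega(1/q)\ge\Omega_k$. Since $L_{3Q}\ge L$, Proposition 1 now applies at $Q$ and gives
$$
\Omega_{k+1}\ge\Omega_k-C\sigma_{N_k}.
$$

We have $N_{k+1}\ge N_k^{1+\delta/2}$, so $\sigma_{N_k}\le(1+\delta/2)^{-k/3}\sigma_N$. The sum of all losses is therefore at most $C\sigma_N$. For large $N_*$ this is less than $\varepsilon/4$, so the condition $\Omega_k\ge-\varepsilon/2$ persists. Either the construction stops as above, or $\Omega_k\to L(0)$. In both cases the conclusion follows. ∎

We now drop the standing assumptions and state the main results.

**Theorem 1.** *If cocycles with one jump converge admissibly, then all their Lyapunov exponents converge: $\lambda_k^{(\nu)}\to\lambda_k$ for $1\le k\le d$.*

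*Proof.* Suppose first that $\lambda_1>\lambda_2$. Multiplying all the cocycles by $e^{-\lambda_1}$ and increasing $K$, we may assume $\lambda_1=0$. With $\varepsilon=-\lambda_2/201$, Lemma 1 gives (5) for all large $\nu$, with common constants.

Fix a denominator $N\ge N_*$ of $\alpha$, and put $m=\lceil N/\sigma_N\rceil$. For large $\nu$, the number $N$ is also a denominator of $\alpha_\nu$. Moreover, $L^{(\nu)}_{3N}(0)$ and $L_m^{(\nu)}(0)$ converge to limits that are at least $\lambda_1=0$. Proposition 3 gives
$$
\liminf_\nu\lambda_1^{(\nu)}\ge-C\sigma_N .
$$
Since $\alpha$ is irrational, $N$ may be taken arbitrarily large. Together with Lemma 1, this proves $\lambda_1^{(\nu)}\to\lambda_1$.

The general case follows by a standard reduction [8]. Put $\ell_k=\lambda_1+\dots+\lambda_k$ and $\ell_0=0$. If $\lambda_k>\lambda_{k+1}$, the two largest exponents of the $k$th exterior power differ by $\lambda_k-\lambda_{k+1}$. The first part then gives $\ell_k^{(\nu)}\to\ell_k$. This also holds for $k=0$, and for $k=d$ because $\ell_d=\int\log|\det G(x,0)|\,dx$.

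Between consecutive indices of these kinds, $\ell_k$ is affine in $k$, while $\ell_k^{(\nu)}$ is concave. Thus $\liminf_\nu\ell_k^{(\nu)}\ge\ell_k$ for every $k$. Lemma 1 supplies the matching upper bound. ∎

**Theorem 2.** *Let systems $\mathcal S_\nu$ of the form (1), with invertible impulses, converge admissibly to $\mathcal S$. In particular, the limiting ratio is irrational and (P) or (D) holds. Write $\Lambda_k=\Lambda_k(\mathcal S)$.*

*(i) For every $k$, we have $\Lambda_k(\mathcal S_\nu)\to\Lambda_k$.*

*Suppose also that each $\mathcal S_\nu$ has a common period $T_\nu$. Let $f_{\nu,1}(\theta)\ge\dots\ge f_{\nu,d}(\theta)$ be its real Floquet exponents, namely $T_\nu^{-1}$ times the logarithms of the moduli of the eigenvalues of $\Phi_\nu(T_\nu,\theta)$.*

*(ii) For every $k$,*
$$
\int_{[0,1)^2}|f_{\nu,k}(\theta)-\Lambda_k|\,d\theta\to0,\qquad\text{and}\qquad \sup_\theta f_{\nu,1}(\theta)\to\Lambda_1 .
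$$

*(iii) The system $\mathcal S$ is exponentially stable, uniformly in the initial phases, if and only if*
$$
\lim_{\nu\to\infty}\ \sup_\theta f_{\nu,1}(\theta)<0 .
$$
*If this limit is positive, then $\mathcal S$ has an exponentially growing solution for almost every $\theta$, and the measure of the set where $f_{\nu,1}>0$ tends to one.*

*Proof.* Part (i) follows from Theorem 1 and (3).

For (ii), Gelfand's formula gives
$$
F_{\nu,k}(\theta):=f_{\nu,1}(\theta)+\dots+f_{\nu,k}(\theta)=\lim_{t\to\infty}\frac1t\log\|\wedge^k\Phi_\nu(t,\theta)\| .
$$
By dominated convergence and (i), the mean of $F_{\nu,k}$ tends to $\Lambda_1+\dots+\Lambda_k$. By Lemma 1, its supremum is at most $\Lambda_1+\dots+\Lambda_k+o(1)$. Hence $F_{\nu,k}$ converges to this constant in $L^1$, and its supremum converges to the same constant. Taking differences proves (ii).

By (ii), the limit in (iii) equals $\Lambda_1$. If $\Lambda_1<0$, Lemma 1 gives $\|\Phi(t,\theta)\|\le Ce^{-ct}$ for some $c>0$ and all $\theta$ and $t\ge0$. The converse follows from the definition of $\Lambda_1$. If $\Lambda_1>0$, the last assertions follow from (ii) and the multiplicative ergodic theorem, since the flow of the phases is ergodic. ∎

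## 4. Illustrative Examples

**Example 1 (pest management).** Consider a model whose vector field is analytic in the populations and in the two concentrations. Suppose that its pest-free solution consists of constant populations and the concentrations $v^*,s^*$ of Section 2. Its linearization has the form (1). By case (D), Theorem 2 applies to the convergents of every irrational, non-Liouville ratio.

In [5] itself, the linearization is triangular after reordering the variables, so its exponents can be found directly by averaging. Theorem 2 also covers models with pest stages, patches or other couplings that destroy this structure.

Case (P) arises when two controls periodically correct fixed fractions, less than one, of the deviations from a target equilibrium. Then $A$ is a constant Jacobian with no prescribed sign pattern. The theorem applies to every irrational ratio and every sequence of rational approximations.

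**Example 2 (the limiting ratio must be irrational).** Let $0<c<\log2$, and take
$$
A=-cI,\qquad B_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_2=\begin{pmatrix}0&2\\1/2&0\end{pmatrix}.
$$
For $\tau_1=\tau_2=1$, the largest Floquet exponent is $\log2-c>0$ at every phase.

For $\tau_1=1$ and $\tau_2=1+1/\nu$, a common period contains $2\nu+1$ impulses. Their product is antidiagonal with determinant $-1$, so its eigenvalues are $\pm1$. Both Floquet exponents equal $-c$ at every phase. Thus Theorem 2 fails at the rational ratio $1$.

**Example 3 (one initial phase is not enough).** Consider
$$
-u''-\Theta^2\big(\cos2\pi t+\cos2\pi(\alpha t+\theta_2)\big)u=Eu .
$$
This has the form (1) with $B_1=B_2=I$ and $\theta_1=0$. Fröhlich, Spencer and Wittwer proved that, for suitable Diophantine $\alpha$, large $\Theta$ and almost every $\theta_2$, the operator has exponentially decaying eigenfunctions at low energies [18]. Fix such a phase and eigenvalue $E$. Since $\det\Phi=1$, the norm of $\Phi$ grows exponentially at this phase, and Lemma 1 gives $\Lambda_1>0$.

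Replace $\alpha$ by its convergents. The resulting periodic operators converge in the strong resolvent sense, so they have spectral points $E_\nu\to E$. The corresponding systems satisfy (D), but $f_{\nu,1}(0,\theta_2)=0$ for every $\nu$. Thus, in case (D), convergence in mean cannot be replaced by convergence at every phase.

**Example 4 (discontinuous potentials).** Let $v$ be any polynomial, and take
$$
M_0(x)=M_1(x)=\begin{pmatrix}E-v(x)&-1\\1&0\end{pmatrix}.
$$
This is the Schrödinger cocycle with potential $v(\{x+j\alpha\})$. It has a jump when $v(0)\ne v(1)$. By Theorem 1, its Lyapunov exponent is jointly continuous in $E$, $\alpha$ and the coefficients of $v$, for bounded degree, at every irrational $\alpha$. No monotonicity of $v$ is needed.

## 5. Discussion and Conclusions

We have justified the use of Floquet theory, through rational approximation, for two periodic controls with no common period. The result covers invertible impulses in every dimension. It holds at every irrational ratio for polynomial coefficients, and under condition (D) for analytic coefficients. In these settings, the worst-phase Floquet exponent of the approximations converges to the true growth rate. A fixed stability margin for the approximations therefore implies stability of the actual schedule.

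The examples give two cautions for applying this test. A calculation at equal periods may say nothing about nearby schedules. A calculation at one initial phase may give the wrong answer along the entire approximating sequence.

Several questions remain open. We have not removed the arithmetic condition for general analytic coefficients; it enters only through (12). We have not treated singular impulses, which occur when a control resets a variable. Properties (W1) and (W2) are specific to two impulse trains. Finally, our conclusions concern the linearized system, and global pest eradication in a nonlinear model requires further arguments.

## References

1. Bainov, D.; Simeonov, P. *Impulsive Differential Equations: Periodic Solutions and Applications*; Longman, 1993.
2. Zhang, Y.; Liu, B.; Chen, L. Dynamical behavior of Volterra model with mutual interference concerning IPM. *ESAIM Math. Model. Numer. Anal.* **2004**, 38, 143–155.
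3. Tang, S.; Tang, G.; Cheke, R.A. Optimum timing for integrated pest management: Modelling rates of pesticide application and natural enemy releases. *J. Theor. Biol.* **2010**, 264, 623–638.
4. Liu, X.; Chen, L. Global dynamics of the periodic logistic system with periodic impulsive perturbations. *J. Math. Anal. Appl.* **2004**, 289, 279–291.
5. Al Basir, F.; Chowdhury, J.; Torres, D.F.M. Dynamics of a double-impulsive control model of integrated pest management using perturbation methods and Floquet theory. *Axioms* **2023**, 12, 391.
6. Fiacchini, M.; Morărescu, I.-C. Stability analysis for systems with asynchronous sensors and actuators. *Proc. IEEE Conference on Decision and Control*, 2016; hal-01379126.
7. Bourgain, J.; Jitomirskaya, S. Continuity of the Lyapunov exponent for quasiperiodic operators with analytic potential. *J. Stat. Phys.* **2002**, 108, 1203–1218.
8. Avila, A.; Jitomirskaya, S.; Sadel, C. Complex one-frequency cocycles. *J. Eur. Math. Soc.* **2014**, 16, 1915–1935.
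9. Wang, Y.; You, J. Examples of discontinuity of Lyapunov exponent in smooth quasiperiodic cocycles. *Duke Math. J.* **2013**, 162, 2363–2412.
10. Damanik, D.; Lenz, D. A condition of Boshernitzan and uniform convergence in the multiplicative ergodic theorem. *Duke Math. J.* **2006**, 133, 95–123.
11. Jitomirskaya, S.; Kachkovskiy, I. All couplings localization for quasiperiodic operators with Lipschitz monotone potentials. arXiv:1509.02226.
12. Goldstein, M.; Schlag, W. Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Ann. of Math.* **2001**, 154, 155–203.
13. Furman, A. On the multiplicative ergodic theorem for uniquely ergodic systems. *Ann. Inst. H. Poincaré Probab. Statist.* **1997**, 33, 797–815.
14. Jitomirskaya, S.; Mavi, R. Dynamical bounds for quasiperiodic Schrödinger operators with rough potentials. *Int. Math. Res. Not.* **2017**, 96–120.
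15. Levin, B.Ya. *Lectures on Entire Functions*; American Mathematical Society, 1996.
16. Duarte, P.; Klein, S. *Lyapunov Exponents of Linear Cocycles: Continuity via Large Deviations*; Atlantis Press, 2016.
17. Khinchin, A.Ya. *Continued Fractions*; University of Chicago Press, 1964.
18. Fröhlich, J.; Spencer, T.; Wittwer, P. Localization for a class of one dimensional quasi-periodic Schrödinger operators. *Commun. Math. Phys.* **1990**, 132, 5–25.
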